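\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\hat}{\widehat}

\title{\textbf{On the fastest attainable rates\\ for a class of weighted densities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast a weighted density $g=w(F)f$ can be estimated from $n$ independent observations of $f$, when the known weight $w$ is only required to be positive almost everywhere. The target $g$ is a density on $[0,1]$, bounded away from zero, in a ball of the Besov space $B^s_{\infty,\infty}$. The loss is the $\mathbb L_p$ norm, $1\le p<\infty$. Lipschitz weights allow nothing better than the usual rate $n^{-s/(2s+1)}$. For general weights we obtain an exact test. Given $\nu\ge0$ and a non-decreasing sequence $b_n\ge1$, some fixed weight with $\int|\log w|^\nu<\infty$ has minimax risk $O((b_n/n)^s)$ if and only if
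\[
\sum_{n\ge2}\frac{1}{n\,b_n\,(\log n)^{(1-\nu)_+}}<\infty .
\]
Thus no weight gives the rate $(\log\log n/n)^s$, and no weight with integrable logarithm gives $(\log n/n)^s$. Both rates become attainable when the logarithmic factor is raised to any power larger than one. If the weight may depend on $n$, the best risk has exact order $n^{-s}$. The upper bounds use explicit discontinuous weights and an estimator that knows the smoothness class.

\medskip
\noindent{\bf Key words and phrases:} weighted density, biased data, minimax lower bound, series test, mutual information, Riesz product.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Problem statement}
Let $X_1,\dots,X_n$ be i.i.d.\ with unknown density $f$ on $[0,1]$ and distribution function $F$. Navarro, Chesneau and Fadili \cite{NCF} consider the estimation of
\begin{equation}\label{model}
g(x)=w(F(x))f(x),
\end{equation}
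where $w$ is known. In this paper a \emph{weight} is any probability density on $[0,1]$ that is positive almost everywhere. Then $g$ determines $f$. We study the minimax risk
\[
\M_n(w)=\inf_{\hat g}\ \sup_{g\in\G}\ \big(\E\|\hat g-g\|_p^p\big)^{1/p},\qquad 1\le p<\infty,
\]
where $\G$, defined in Section~\ref{sec:besov}, is a ball of densities of smoothness $s>0$ that are bounded away from zero. Our question is: which rates can $\M_n(w)$ achieve?

The smoothness assumption bears on the target $g$, as in \cite{CR12}, whereas in \cite{NCF} it bears on $f$. For smooth, strictly positive weights the two assumptions agree up to the radius of the ball. For irregular weights they differ, and only with the assumption on $g$ does the family of laws of the data depend on $w$.

\subsection{Motivating examples}
\begin{example}[Extremes and pile-up]\label{ex1}
The maximum of a random number of copies of $X_1$ has a density of the form \eqref{model}. So does the parent variable in the pile-up model, where each observation is the minimum of a random number of copies of that variable. In both cases $w$ is computed from the law of the number of copies; see \cite{NCF,CR12}.
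\end{example}

\begin{example}[Calibration with a random source]\label{ex2}
An instrument has an unknown smooth increasing response $G^{-1}$. It receives independent inputs $U_i$ of known density $v$, and only the outputs $X_i=G^{-1}(U_i)$ are recorded. This is an idealized form of the code density test for analog-to-digital converters \cite{DLH}. Estimating $g=G'$ is exactly problem \eqref{model}, and choosing the source amounts to choosing $w$. If the inputs could be set exactly, the optimal error would be the classical noiseless recovery error, of order $n^{-s}$. We ask how close one fixed random source can come to it.
\end{example}

\subsection{Previous work}
For Lipschitz $w$, the plug-in block thresholding estimator of \cite{NCF} attains the rate $n^{-s/(2s+1)}$ when $f$ lies in a ball of $B^s_{\infty,\infty}$. Comte and Rebafka \cite{CR12} obtain this rate in $\mathbb L_2$ under a Besov assumption on $g$, for Lipschitz weights bounded away from zero; see also \cite{CR16}. It is the minimax rate for a direct sample from $g$. In the classical biased data model, where the weight is a function of $x$ rather than of $F(x)$, Efromovich \cite{Efr} determines how the bias changes the minimax constant, the rate being unchanged.

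In parametric location models, it has long been known that jumps and cusps of a known density accelerate estimation \cite{PR,IH}. Our upper bounds rest on that mechanism. We know of no published result that limits the acceleration possible in \eqref{model} over all weights.

\subsection{Contributions and relation to prior work}
Our main result, Theorem~\ref{main}, is the series test stated in the abstract. It shows that the fastest rate over $\G$ is governed by the integrability of $\log w$. For instance, the rate
\[
\Big(\frac{(\log n)^{\min(\nu,1)}(\log\log n)^{\zeta}}{n}\Big)^{s}
\]
is attained by some weight with $\int|\log w|^\nu<\infty$ if and only if $\zeta>1$. For $\nu\ge1$ the weight can be taken uniformly close to $1$. The logarithms are the price of using one weight for all sample sizes, since $\inf_w\M_n(w)\asymp n^{-s}$ (Corollary~\ref{cor}).

For this reason, no argument at a single sample size can prove the necessity of the test. We prove instead two inequalities, valid for every weight, that constrain the whole sequence $(\M_n(w))_n$. The first uses the dyadic martingale of the source density, after a random deformation has erased its fine structure. The second uses the mutual information between two samples.

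Several tools are borrowed. Links between mutual information, entropy and risk are developed in \cite{HO,YB}, and the information between two samples is the predictive information of \cite{BNT}. Our weights are assembled from dyadic Riesz products, cf.\ \cite{Zyg}. Our estimator combines average interpolation \cite{Don} with the coarse-to-fine principle of phase unwrapping and phase estimation \cite{HS,Kit}.

\subsection{Paper organization}
Section~\ref{sec:est} constructs the weights and the estimator. Section~\ref{sec:rates} states the test, proves the upper and lower bounds, and draws some consequences.

\section{Weights and estimator}\label{sec:est}

\subsection{Besov balls and the source density}\label{sec:besov}
Fix $s>0$, an integer $R>s$, and $L>1$. Write $\|\cdot\|_I$ for the supremum norm on an interval $I$. Let $\G$ be the set of densities $g$ on $[0,1]$ such that $1/L\le g\le L$ and
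\begin{equation}\label{class}
\inf_{\deg T<R}\|g-T\|_I\le L|I|^s\qquad\text{for every interval }I\subseteq[0,1],
\end{equation}
the infimum being over polynomials. By Whitney's theorem \cite{DL}, \eqref{class} is a bound on the $B^s_{\infty,\infty}$ seminorm. This is the H\"older condition for non-integer $s$ and the Zygmund condition for integer $s$.

We use Markov's inequality $\|P'\|_I\le2R^2|I|^{-1}\|P\|_I$ for polynomials of degree at most $R$. Together with \eqref{class} on an interval of length $|x-y|^{1/2}$, it gives $|g(x)-g(y)|\le C|x-y|^{\min(s,1)/2}$. Hence $\G$ is equicontinuous.

Let $W(t)=\int_0^tw$. Since $w>0$ a.e., the inverse $W^{-1}$ is absolutely continuous, and its density $v$ satisfies $v(W(t))=1/w(t)$ a.e. Every a.e.\ positive density $v$ on $[0,1]$ arises in this way. If $G$ is the distribution function of $g$, then \eqref{model} says $G=W(F)$, that is,
\begin{equation}\label{source}
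f=v(G)\,g,\qquad X_i=G^{-1}(U_i),\qquad U_1,\dots,U_n\ \text{i.i.d.\ with density }v.
\end{equation}
Moreover,
\begin{equation}\label{law}
v(U_1)\ \text{has the law of $1/w$ under Lebesgue measure on }[0,1].
\end{equation}
Throughout, $C,c>0$ are constants that may change from line to line, and
\[
\ell_j=2^{-j/(s+1)},\qquad\lambda_j=2\pi2^j,\qquad e_j(u)=\exp(-\ii\lambda_ju).
\]

\subsection{A family of weights}\label{sec:weights}
Let $\eta\in(0,1)$, and let $(q_j)_{j\ge1}$ be a non-negative sequence satisfying one of the following assumptions.
\begin{itemize}
\item[\bf(A.1)] $\sum_jq_j<\infty$.
\item[\bf(A.2)] $(q_j)$ is non-increasing and $\sum_jj^{\nu-1}q_j<\infty$ for a given $\nu\in[0,1)$.
\end{itemize}
We build a source whose $j$th binary digit is biased on a well spread set of measure at least $q_j$. Write $\{u\}$ for the fractional part and $d_j(u)=\lfloor2\{2^ju\}\rfloor$, $j\ge0$, for the digits.

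Put $\gamma=(s+1)^{1/3}$, $m_k=\lceil\gamma^k\rceil$ and $B_k=\{m_{k+1},\dots,m_{k+2}-1\}$ for $k\ge k_0$, with $k_0$ large. Under (A.1), a \emph{packet} is a one-element subset of some $B_k$. Under (A.2), a packet is a whole block $B_k$. Packets are ordered from left to right. For a packet $B\subseteq B_k$, let $\omega_B$ be the smallest integer power of $2$ with $\omega_B\ge\max_{j\in B}(q_j+j^{-2})$, and set
\[
m_B=m_k,\qquad m_B'=m_k+\log_2(1/\omega_B)=m_k+O(k).
\]
Under (A.1), $\sum_B\omega_B<\infty$. Under (A.2) we have $|B_k|^\nu q_{m_{k+1}}\le C\sum_{j\in B_{k-1}}j^{\nu-1}q_j$, so that
\begin{equation}\label{moment}
\textstyle\sum_B|B|^\nu\omega_B<\infty.
\end{equation}
Take $k_0$ so large that $\sum_B\omega_B\le1$ and $m_B'\le m_{k+1}-2$ whenever $B\subseteq B_k$.

Choose disjoint dyadic intervals $Z_B\subset[0,1)$ of lengths $\omega_B$, by placing them side by side in order of decreasing length. Define
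\[
E_B=\{u\in\mathbb R:\{2^{m_B}u\}\in Z_B\},\qquad\rho_B=\prod_{j\in B}\Big(1+\tfrac12(-1)^{d_j}\Big).
\]
The set $E_B$ prescribes the digits with indices in $[m_B,m_B')$. The function $\rho_B$ has period $2^{-\min B}$ and mean one. Let $\rho(u)=\rho_B(u)$ if $B$ is the last packet with $u\in E_B$, and $\rho(u)=0$ if there is no such last packet. Then $\int_0^1\rho\le\sum_B\omega_B\le1$. Our weight is the one associated with the source density
\begin{equation}\label{v}
v=\frac{1+\eta\rho/2}{z},\qquad z=1+\frac\eta2\int_0^1\rho .
\end{equation}
For $j\in B$ put $E_j=E_B$, $\omega_j=\omega_B\ge q_j$, and
\[
a_j=\frac{\eta}{2z}\int_0^1\rho_Be_j,\qquad E_j^{(t)}=\{u:[u-t2^{-j},u+t2^{-j}]\subseteq E_j\}.
\]

\begin{lemma}\label{lem:w}
Under {\rm(A.1)}, $|w-1|\le\eta$. Under {\rm(A.2)}, $w\le1+\eta$ and $\int|\log w|^\nu<\infty$. In both cases $\eta/(3\pi)\le|a_j|\le1$ and, as $j\to\infty$, uniformly over intervals $J\subseteq[0,1]$ with $|J|\le\ell_j$,
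\begin{equation}\label{ruler}
\int_{J\cap E_j}ve_j=a_j\omega_j|J|+o(\omega_j\ell_j),\quad
\int_{J\cap E_j}v=O(\omega_j\ell_j),\quad
\int_{J\cap E_j\setminus E_j^{(2)}}v=o(\omega_j\ell_j).
\end{equation}
\end{lemma}

\begin{proof}
We have $1\le z\le1+\eta/2$, and $\rho\le3/2$ under (A.1). This gives the pointwise bounds on $w$. Where $B$ is the last packet, $|\log v|\le C|B|$ and $v\le1+\rho_B$. By \eqref{law} and \eqref{moment}, under (A.2),
\[
\textstyle\int|\log w|^\nu=\int v|\log v|^\nu\le C+C\sum_B|B|^\nu\omega_B<\infty.
\]

Under the density $\rho_B$ the digits are independent, and $e_j=\prod_{l\ge0}\exp(-\ii\pi2^{-l}d_{j+l})$. The factor $l=0$ has mean $1/2$. The mean of the factor $l\ge1$ has modulus at least $\cos(\pi2^{-l-1})$. These cosines have product $2/\pi$, so $|\int\rho_Be_j|\ge1/\pi$. The bounds on $a_j$ follow.

Let $j\in B\subseteq B_k$, and let $K\subset[0,1]$ be a component of $E_B$. It is a dyadic interval of length $2^{-m_B'}$, on which the digits of index at least $m_B'$ are independent and fair. For a later packet $B'$, either $m_{B'}=m_B$ and $E_{B'}\cap K=\emptyset$, or $m_{B'}>m_B'$. Therefore
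\[
\frac1{|K|}\int_K|\rho-\rho_B|\le\sum_{B'>B}\frac1{|K|}\int_{K\cap E_{B'}}(\rho_{B'}+\rho_B)\le\sum_{B'>B}\omega_{B'}\big(1+(3/2)^{N(B')}\big),
\]
where $N(B')$ is the number of elements of $B$ in $[m_{B'},m_{B'}')$. Under (A.1), $N(B')\le1$. Under (A.2), $N(B')=0$ except for $B'=B_{k+1}$. For that packet, $N(B')\le\log_2(1/\omega_{B'})$ gives $\omega_{B'}(3/2)^{N(B')}\le\omega_{B'}^{2/5}$. In both cases the sum tends to $0$ as $j\to\infty$.

The interval $K$ consists of $2^{\min B-m_B'}\to\infty$ periods of $\rho_B$, each of which is a union of periods of $e_j$. The set $K\setminus E_j^{(2)}$ lies in the first two and the last two of these periods of $\rho_B$. Hence, uniformly in $K$,
\[
\int_Kve_j=(a_j+o(1))|K|,\qquad\int_Kv=O(|K|),\qquad\int_{K\setminus E_j^{(2)}}v=o(|K|).
\]
Finally, $J$ contains $2^{m_k}|J|+O(1)$ components and meets at most two others. Each has length $\omega_j2^{-m_k}$. Since $j/(s+1)\le\gamma^{k-1}$, we have $2^{-m_k}=o(\ell_j)$, and \eqref{ruler} follows.
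\end{proof}

\subsection{A phase-tracking estimator}
On a window of length about $\ell_j$, the function $G$ is a polynomial up to an error of order $2^{-j}$. The estimator uses the bias of the $j$th digit to gain one more binary digit of that polynomial.

Fix a small $\delta\in(0,1)$ and a large integer $j_0$; they are specified in the proof of Theorem~\ref{upper}. Put
\[
h_j=\frac{\delta^2\ell_j}{2\pi L},\qquad j_1=\max\{j_0,\lceil(s+1)\log_2n\rceil\}.
\]
For $x\in[0,1]$ let $I_j=[x,x+h_j]$ if $x\le1/2$, and $I_j=[x-h_j,x]$ otherwise. Cut $I_j$ into equal intervals $I_{j,0},\dots,I_{j,R}$. For $y\in\mathbb R^{R+1}$, let $\Pi_jy$ be the polynomial of degree at most $R$ whose mean on $I_{j,k}$ is $y_k$ for every $k$. It exists and is unique, because a polynomial with zero means has $R+1$ zeros. By scaling, $\|\Pi_jy\|_{I_j}\le C_R\max_k|y_k|$.

Let $\hat F$ be the empirical distribution function. Obtain $P_{j_0}$ by applying $\Pi_{j_0}$ to the means of $W(\hat F)$ on the intervals $I_{j_0,k}$. For $j_0\le j<j_1$ set
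\begin{align*}
S_{j,k}&=\frac1n\sum_{i=1}^n\1\big\{X_i\in I_{j,k},\ P_j(X_i)\in E_j^{(1)}\big\}\,e_j(P_j(X_i)),\\
P_{j+1}&=P_j+\lambda_j^{-1}\,\Pi_j\big(\arg(S_{j,k}/a_j)\big)_{0\le k\le R},
\end{align*}
where $\arg$ takes values in $(-\pi,\pi]$ and $\arg0=0$. The estimator is
\begin{equation}\label{est}
\hat g(x)=P_{j_1}'(x).
\end{equation}

\section{Convergence rates}\label{sec:rates}
For $\nu\ge0$, let $\mathcal W_\nu$ be the set of weights with $\int_0^1|\log w|^\nu<\infty$. In particular, $\mathcal W_0$ is the set of all weights.

\begin{theorem}\label{main}
Let $s>0$, $L>1$, $1\le p<\infty$ and $\nu\ge0$. Let $(b_n)$ be non-decreasing with $b_1\ge1$. There exists $w\in\mathcal W_\nu$ such that $\M_n(w)=O((b_n/n)^s)$ if and only if
\begin{equation}\label{test}
\sum_{n\ge2}\frac1{n\,b_n\,(\log n)^{(1-\nu)_+}}<\infty.
\end{equation}
In that case, for any $\eta\in(0,1)$, the weight can be chosen with $w\le1+\eta$, and with $|w-1|\le\eta$ if $\nu\ge1$.
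\end{theorem}

The theorem is deduced in Section~\ref{sec:proof} from one upper bound and two lower bounds.

\subsection{Upper bound}
\begin{theorem}\label{upper}
Assume {\rm(A.1)} or {\rm(A.2)}, and let $w$ be given by \eqref{v}. For suitable $\delta$ and $j_0$, there are $C,c>0$ such that the estimator \eqref{est} satisfies, for all $n\ge1$,
\[
\sup_{g\in\G}\sup_{x\in[0,1]}\E|\hat g(x)-g(x)|^p\le C\Big(n^{-sp}+\sum_{j\ge1:\ \ell_j\ge1/n}\ell_j^{sp}\exp(-c\,nq_j\ell_j)\Big).
\]
The same bound therefore holds for $\M_n(w)^p$.
\end{theorem}

The proof shows that each successful step halves the error bound on $G$, and that a failure at step $j$ costs only $O(\ell_j^s)$.

\begin{proof}[\textbf{Proof of Theorem \ref{upper}}]
\emph{Step 1: good events.} Let $\xi$ be a real function with $|\xi|\le1$ and $\E\xi(U_1)^2\le\sigma^2$. Put
\[
Z=\sup_t\Big|\sum_{i=1}^n\big(\xi(U_i)\1_{\{U_i\le t\}}-\E[\xi(U_i)\1_{\{U_i\le t\}}]\big)\Big|.
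\]
Symmetrize with independent signs $\epsilon_i$, and apply L\'evy's maximal inequality conditionally on the $U_i$. For $0<\lambda\le1/2$ this gives
\[
\E e^{\lambda Z}\le2\,\E\exp\Big(2\lambda\Big|\sum_i\epsilon_i\xi(U_i)\Big|\Big)\le4\big(\E\cosh(2\lambda\xi(U_1))\big)^n\le4e^{4n\lambda^2\sigma^2}.
\]
Consequently,
\begin{equation}\label{maxi}
\PP(Z>ny)\le4\exp\big(-ny^2/(16\sigma^2)\big),\qquad0<y\le4\sigma^2.
\end{equation}

Fix $g$ and $x$, and note that $|G(I_j)|\le Lh_j\le\ell_j$. Put $y_j=\delta^2|a_j|\omega_jh_j$. Let $\Omega_j$ be the event that, for every interval $J\subseteq G(I_j)$,
\begin{equation}\label{good}
\Big|\frac1n\sum_i\1_{J\cap E_j}(U_i)e_j(U_i)-a_j\omega_j|J|\Big|\le y_j,\qquad\frac1n\sum_i\1_{J\cap E_j\setminus E_j^{(2)}}(U_i)\le y_j.
\end{equation}
Given $\delta$, choose $j_0\ge m_{k_0+1}$ so that, for $j\ge j_0$, the two $o(\cdot)$ terms in \eqref{ruler} are at most $y_j/2$ in modulus and $\|g-g(x)\|_{I_j}\le\delta^2$. This choice is uniform in $g$ and $x$.

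Apply \eqref{maxi} with $\sigma^2=C\omega_j\ell_j$ and $y=y_j/8$ to the real and imaginary parts of $\1_{G(I_j)\cap E_j}e_j$, and to the indicator of $G(I_j)\cap E_j\setminus E_j^{(2)}$. We obtain
\begin{equation}\label{fail}
\PP(\Omega_j^c)\le12\exp(-c\,n\omega_j\ell_j),\qquad j\ge j_0.
\end{equation}
Let also $\Omega=\{\lambda_{j_0}\|W(\hat F)-G\|_{[0,1]}\le\delta^2\}$. Since $W$ is uniformly continuous, \eqref{maxi} with $\xi=1$ gives $\PP(\Omega^c)\le4e^{-cn}$.

\emph{Step 2: one iteration.} In this step, the constants implicit in $O(\cdot)$ depend only on $R$ and $L$. Put $\phi_j=\lambda_j(G-P_j)$, and call $P_j$ \emph{accurate} if $\|\phi_j\|_{I_j}\le\delta$.

Integrating \eqref{class} yields a polynomial $T_j$ of degree at most $R$ with $\|g-T_j'\|_{I_j}\le Lh_j^s$ and $\|G-T_j\|_{I_j}\le Lh_j^{s+1}$. Our choice of $h_j$ ensures $\lambda_jLh_j^{s+1}\le\delta^2$. Suppose that $P_j$ is accurate. Then $\lambda_j\|T_j-P_j\|_{I_j}\le2\delta$, and Markov's inequality gives
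\begin{equation}\label{deriv}
\|\phi_j'\|_{I_j}=O(\delta/h_j).
\end{equation}

Suppose also that $\Omega_j$ holds. For $X_i\in I_j$ we have $|P_j(X_i)-U_i|<2^{-j}$. Thus $U_i\in E_j^{(2)}$ implies $P_j(X_i)\in E_j^{(1)}$, which in turn implies $U_i\in E_j$. The second inequality in \eqref{good} then gives
\[
S_{j,k}=\frac1n\sum_i\1_{I_{j,k}}(X_i)\1_{E_j}(U_i)\,e_j(U_i)\,e^{\ii\phi_j(X_i)}+O(y_j).
\]
Consider the complex measure with mass $n^{-1}\1_{E_j}(U_i)e_j(U_i)$ at each $X_i$. By the first inequality in \eqref{good}, it differs from $a_j\omega_jg(t)\,dt$ by at most $y_j$ on every subinterval of $I_j$. By \eqref{deriv}, $e^{\ii\phi_j}$ has total variation $O(1)$ on $I_j$. We integrate by parts. This is a pathwise argument, so the dependence of $\phi_j$ on the data is harmless. It gives
\[
\frac{S_{j,k}}{a_j\omega_j}=\int_{I_{j,k}}e^{\ii\phi_j}g+O(\delta^2h_j)=g(x)|I_{j,k}|\big(1+\ii\bar\phi_{j,k}+O(\delta^2)\big),
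\]
where $\bar\phi_{j,k}$ is the mean of $\phi_j$ on $I_{j,k}$. For small $\delta$ it follows that $\arg(S_{j,k}/a_j)=\bar\phi_{j,k}+O(\delta^2)$.

On $I_j$, the function $\phi_j$ is within $\delta^2$ of the polynomial $\lambda_j(T_j-P_j)$, which $\Pi_j$ reproduces from its means. Hence
\[
\|\phi_{j+1}\|_{I_{j+1}}\le2\big\|\phi_j-\Pi_j(\bar\phi_{j,k})_k\big\|_{I_j}+O(\delta^2)=O(\delta^2).
\]
The same reproduction property gives $\|\phi_{j_0}\|_{I_{j_0}}=O(\delta^2)$ on $\Omega$. Fix $\delta=\delta(R,L)$ so small that both bounds are at most $\delta$. Then $P_{j_0}$ is accurate on $\Omega$, and accuracy passes from $P_j$ to $P_{j+1}$ on $\Omega_j$.

\emph{Step 3: the risk.} The quantity $(\lambda_jh_j)^{-1}$ is a constant multiple of $\ell_j^s$. By \eqref{deriv}, an accurate $P_j$ satisfies $|P_j'(x)-g(x)|\le C\ell_j^s$. Whatever the data, $|P_{j_0}'(x)|\le C$ and $|P_{j+1}'(x)-P_j'(x)|\le C\ell_j^s$, since $|\arg|\le\pi$. These increments decrease geometrically. Considering the first event that fails, we get
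\[
|\hat g(x)-g(x)|^p\le C\Big(\ell_{j_1}^{sp}+\1_{\Omega^c}+\sum_{j_0\le j<j_1}\ell_j^{sp}\1_{\Omega_j^c}\Big).
\]
Here $\ell_{j_1}\le1/n$, and $\ell_j\ge1/n$ in the sum. Take expectations and use \eqref{fail} with $\omega_j\ge q_j$.
\end{proof}

\subsection{A lower bound uniform over all weights}
Define the efficiency of $w$ at the sample size $2^r$ by
\[
t_r(w)=2^{-r}\M_{2^r}(w)^{-1/s}.
\]
Thus $\M_n(w)=(nt_r)^{-s}$ for $n=2^r$. In this subsection and the next, constants depend only on $s,R,L$, and never on $w$. Since $\|\cdot\|_p\ge\|\cdot\|_1$ on $[0,1]$, it suffices to treat $p=1$.

\begin{theorem}\label{lower1}
For every weight $w$,
\[
\sum_{i\ge0}\ \max_{2^i\le r<2^{i+1}}t_r(w)\le C.
\]
\end{theorem}

The proof shows that a sample of size $n$ can only benefit from the oscillations of $v$ between two scales that are powers of $1/n$. An integrable function has a bounded total amount of oscillation, in the Hellinger sense used below.

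\begin{proof}[\textbf{Proof of Theorem \ref{lower1}}]
Let $v_j$ be the function obtained by averaging $v$ over the dyadic intervals of length $2^{-j}$, and let $A_j=\int_0^1\sqrt{v_j}$. By Jensen's inequality, $(A_j)$ is non-increasing with values in $[0,1]$. For $n=2^r$ put
\[
\alpha=\lceil r/(2s+1)\rceil,\qquad\beta=(8R+12)r,\qquad\Delta=A_\alpha-A_\beta.
\]
We shall prove that, for $r$ larger than a constant,
\begin{equation}\label{key}
t_r(w)\le C(2^{\alpha-r}+\Delta).
\end{equation}
Let $h$ be the largest power of $2$ not exceeding $(2^\alpha+n\Delta)^{-1}$. Then
\begin{equation}\label{h}
1/(4n)\le h\le2^{-\alpha},\qquad h\Delta\le1/n,\qquad h^{2s+1}\le1/n,
\end{equation}
and \eqref{key} will follow from $\M_n(w)\ge ch^s$.

\emph{Step 1: intervals where $v$ oscillates little.} Define a density $\tilde v$ by $\tilde v=v_\beta$ on $\{v_\beta\le8\}$ and $\tilde v=v$ elsewhere. The set $\Gamma=\{v_\alpha\le2\}$ has measure at least $1/2$. On every dyadic interval $K$ of length $2^{-\alpha}$,
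\[
\int_K(\sqrt{v_\beta}-\sqrt{v_\alpha})^2=2\sqrt{v_\alpha}\int_K(\sqrt{v_\alpha}-\sqrt{v_\beta}),
\]
and the last integral is non-negative. So $\int_\Gamma(\sqrt{v_\beta}-\sqrt{v_\alpha})^2\le2\sqrt2\,\Delta$. On a dyadic interval of length $2^{-\beta}$ in $\Gamma\cap\{v_\beta>8\}$, the mean of $(\sqrt v-\sqrt{v_\alpha})^2$ is at most $v_\beta+v_\alpha\le5(\sqrt{v_\beta}-\sqrt{v_\alpha})^2$. Thus $\int_\Gamma(\sqrt{\tilde v}-\sqrt{v_\alpha})^2\le15\Delta$.

It follows that there is a family $\mathcal I$ of at least $1/(4h)$ dyadic intervals $I\subseteq\Gamma$ of length $h$ such that
\begin{equation}\label{calm}
\int_I(\sqrt{\tilde v}-\sqrt{v_\alpha})^2\le60h\Delta.
\end{equation}

\emph{Step 2: the hypotheses.} Fix a non-zero smooth function $\Psi$ supported in $[1/4,3/4]$. Write $x_I$ for the left end of an interval $I$. For $\theta\in\{-1,1\}^{\mathcal I}$ put
\begin{equation}\label{cube}
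G_\theta(x)=x+c_0h^{s+1}\sum_{I\in\mathcal I}\theta_I\Psi\Big(\frac{x-x_I}h\Big),\qquad g_\theta=G_\theta'.
\end{equation}
On an interval $J$, approximate $g_\theta$ by $1$ if $|J|\ge h$, and by a Taylor polynomial of degree $R-1$ otherwise. The error is at most $Cc_0|J|^s$. Fix $c_0$ so small that $g_\theta$ satisfies the conditions defining $\G$ with $(1+L)/2$ in place of $L$.

Call \emph{cells} the dyadic intervals of length $n^{-3}$. Attach to the cells $K$ independent variables $\xi_K$, uniform on $[-1,1]$. With $\chi(t)=(t(1-t))^{R+2}$, define
\[
\tau(u)=u+n^{-6R-6}\,\xi_K\,\chi\big(n^3(u-x_K)\big),\qquad u\in K.
\]
For large $n$, $\tau$ is a $C^{R+1}$ diffeomorphism preserving each cell. Both $\tau-\mathrm{id}$ and $\tau^{-1}-\mathrm{id}$ are $O(n^{-3R-3})$ in $C^{R+1}$.

Put $G_{\theta,\xi}=\tau^{-1}\circ G_\theta$, with density $g_{\theta,\xi}$. Since $|G_\theta^{(k)}|\le Ch^{1-k}$ for $1\le k\le R+1$, the chain rule gives
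\begin{equation}\label{close}
\|g_{\theta,\xi}-g_\theta\|_{C^R}\le Cn^{-3R-3}h^{-R}\le Cn^{-2R-3}=o(h^s).
\end{equation}
Thus $g_{\theta,\xi}\in\G$ for large $n$. Under $g_{\theta,\xi}$ the data are $X_i=G_\theta^{-1}(\tau(U_i))$. Let $\PP_\theta$ be their joint law, averaged over $\xi$. Let $\tilde\PP_\theta$ be the corresponding law when the inputs have density $\tilde v$.

\emph{Step 3: the fine structure of $v$ is erased.} Call $i$ \emph{light} if $v_\beta(U_i)\le8$. For light $i$, draw $\tilde U_i$ uniformly in the dyadic interval of length $2^{-\beta}$ containing $U_i$. Otherwise put $\tilde U_i=U_i$. The $\tilde U_i$ are i.i.d.\ with density $\tilde v$, and $\tilde U_i$ lies in the same cell as $U_i$.

For any Borel set $S$, $\PP(i\text{ light},\,\tilde U_i\in S)\le8|S|$. Hence, outside an event of probability at most $8/n+16/n$, every light $\tilde U_i$ is alone in its cell and at distance at least $n^{-5}$ from the ends of that cell. Condition on such values of $(U_i,\tilde U_i)_i$, so that only $\xi$ is random.

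The vectors $(\tau(U_i))_i$ and $(\tau(\tilde U_i))_i$ have the same non-light coordinates. In each vector, the light coordinates are independent of these and of one another, and are uniform on intervals. The interval for $\tau(\tilde U_i)$ has length at least $cn^{-8R-10}$. Its ends differ from those of the interval for $\tau(U_i)$ by at most $2\cdot2^{-\beta}=2n^{-8R-12}$. Each light coordinate therefore contributes $O(n^{-2})$ to the total variation distance, and
\begin{equation}\label{tv}
\mathrm{TV}(\PP_\theta,\tilde\PP_\theta)\le C/n.
\end{equation}

\emph{Step 4: testing.} Let $\theta,\theta'$ differ only at $I$, and fix $\xi$. The maps $G_{\theta,\xi}$ and $G_{\theta',\xi}$ preserve $I$ and coincide outside $I$. With input density $\tilde v$, the two laws of one observation therefore differ only on $I$. There they are the images of $\tilde v\1_I$ under the two inverse maps.

The Hellinger distance between finite measures is invariant under these bijections. Also $v_\alpha\le2$ is constant on $I$, and the image of $v_\alpha\1_I$ under $G_{\theta,\xi}^{-1}$ has density $v_\alpha g_{\theta,\xi}\1_I$. By the triangle inequality, the Hellinger distance between the two laws is at most
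\[
2\big\|(\sqrt{\tilde v}-\sqrt{v_\alpha})\1_I\big\|_2+\sqrt2\,\big\|(\sqrt{g_{\theta,\xi}}-\sqrt{g_{\theta',\xi}})\1_I\big\|_2\le C\big(\sqrt{h\Delta}+h^{s+1/2}\big)\le\frac C{\sqrt n},
\]
by \eqref{calm}, \eqref{close} and \eqref{h}. The $n$-fold products thus have Hellinger affinity at least $(1-C/n)^n$, and total variation distance at most $1-c$. Averaging over $\xi$ and using \eqref{tv}, we get $\mathrm{TV}(\PP_\theta,\PP_{\theta'})\le1-c'$ for large $n$.

Assouad's lemma \cite[Theorem 2.12]{Tsy} then says that any estimator of $\theta$ makes, for some $\theta$, at least $c'|\mathcal I|/2$ errors on average. Given $\hat g$, estimate $\theta_I$ by minimum $\mathbb L_1(I)$ distance. Each error forces $\int_I|\hat g-g_\theta|\ge ch^{s+1}$. Since $|\mathcal I|\ge1/(4h)$, \eqref{close} gives $\M_n(w)\ge ch^s$. This proves \eqref{key}.

\emph{Step 5: summation.} By \eqref{key} and the monotonicity of $\M_n$ in $n$, we have $t_r\le C$ for all $r$. There is a constant $i_0$ such that $2^{i-i_0}\le\alpha\le\beta\le2^{i+i_0}$ whenever $i\ge i_0$ and $2^i\le r<2^{i+1}$. For large $i$, the $i$th maximum in the theorem is therefore at most
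\[
C\big(2^{-c2^i}+A_{2^{i-i_0}}-A_{2^{i+i_0}}\big).
\]
The differences telescope to at most $2i_0$, and the theorem follows.
\end{proof}

\subsection{A lower bound in terms of $\log w$}
\begin{theorem}\label{lower2}
For every weight $w$ and every integer $N\ge1$,
\[
\sum_{r=1}^Nt_r(w)\le C\Big(1+\int_0^1\min\big\{N,\log_+(1/w)\big\}\Big).
\]
\end{theorem}

Two samples that both locate $g$ accurately must share much information, and the shared information per observation is summable over dyadic sample sizes. Observations for which $v(U_i)$ is very large are handled by conditioning on them. Below, $\mathsf I$ and $\mathsf H$ denote mutual information and entropy, with natural logarithms.

\begin{proof}[\textbf{Proof of Theorem \ref{lower2}}]
Put $Y=\log_+v(U_1)$ and $\varepsilon=\PP(Y>N)$. By \eqref{law}, the integral in the theorem equals $N\varepsilon+\E[Y\1_{\{Y\le N\}}]$. If $\varepsilon>1/2$, the result follows from $t_r\le C$. Assume $\varepsilon\le1/2$.

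\emph{Step 1: the prior.} Let $\psi$ be a Daubechies wavelet of class $C^R$ \cite{Dau}, and $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$. Let $\Lambda_j$ index those $\psi_{j,k}$ whose supporting interval lies in $[0,1]$. For some $j_*$, we have $|\Lambda_j|\ge2^{j-1}$ for all $j\ge j_*$. With independent fair signs $\theta=(\theta_{j,k})$, put
\[
g_\theta=1+c_0\sum_{j\ge j_*}2^{-j(s+1/2)}\sum_{k\in\Lambda_j}\theta_{j,k}\psi_{j,k}.
\]
On an interval $J$, replace the levels with $2^j|J|\le1$ by Taylor polynomials and discard the others. The error is at most $Cc_0\sum_j2^{-js}\min\{1,(2^j|J|)^R\}\le Cc_0|J|^s$. So $g_\theta\in\G$ for a small $c_0$. Let $G_\theta$ be its distribution function.

\emph{Step 2: two samples.} Let $U_1,U_2,\dots$ have density $v$, and call $i$ \emph{heavy} if $\log v(U_i)>N$. Let $\HH_n$ be the list of triples $(i,U_i,X_i)$ with $i\le n$ heavy, where $X_i=G_\theta^{-1}(U_i)$. Let $U_1^\circ,U_2^\circ,\dots$ have density $v^\circ=v\1_{\{\log v\le N\}}/(1-\varepsilon)$. All these inputs and $\theta$ are independent. Put $X_i^\circ=G_\theta^{-1}(U_i^\circ)$ and
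\[
D_n=(X_1^\circ,\dots,X_n^\circ),\qquad D_n'=(X_{n+1}^\circ,\dots,X_{2n}^\circ),\qquad J_n=\mathsf I(\theta;D_n\mid\HH_n).
\]
Given $\theta$, the objects $D_n$, $D_n'$ and $\HH_{2n}$ are independent.

The information $\mathsf I(\theta;X_1^\circ)$ is at most the mean Kullback--Leibler divergence of $v^\circ(G_\theta)g_\theta$ from the uniform density. Hence
\[
\frac{J_n}n\le\mathsf I(\theta;X_1^\circ)\le\log L+\int v^\circ\log v^\circ\le\log(2L)+2\,\E[Y\1_{\{Y\le N\}}].
\]
The chain rule and conditional independence give
\[
\mathsf I(D_n;D_n'\mid\HH_n)=2J_n-\mathsf I(\theta;D_{2n}\mid\HH_n),\qquad\mathsf I(\theta;D_{2n}\mid\HH_n)=\mathsf I(\theta,\HH_{2n};D_{2n}\mid\HH_n)\ge J_{2n}.
\]
So $\mathsf I(D_n;D_n'\mid\HH_n)\le2J_n-J_{2n}$. Dividing by $n=2^r$ and telescoping, we obtain
\begin{equation}\label{budget}
\sum_{r\ge0}2^{-r}\,\mathsf I(D_{2^r};D_{2^r}'\mid\HH_{2^r})\le2J_1\le C\big(1+\E[Y\1_{\{Y\le N\}}]\big).
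\end{equation}

\emph{Step 3: small risk forces shared information.} We claim that
\begin{equation}\label{shared}
\M_n(w)^{-1/s}\le C\big(1+n\varepsilon+\mathsf I(D_n;D_n'\mid\HH_n)\big).
\end{equation}
Keep $X_i$ at each heavy position $i\le n$, and fill the other positions with the corresponding entries of $D_n$. Given $\theta$, this is an i.i.d.\ sample from $v(G_\theta)g_\theta$. Using $D_n'$ instead gives a second such sample.

By Theorem~\ref{lower1}, $\M_n(w)>0$. Apply to both samples an estimator $\hat g$ with maximal risk at most $2\M_n(w)$. For a level $j\ge j_*$, let $\hat\theta$ and $\hat\theta'$ be the two resulting vectors of signs of $\langle\hat g,\psi_{j,k}\rangle$, $k\in\Lambda_j$. We have
\[
\textstyle\sum_k|\langle\hat g-g_\theta,\psi_{j,k}\rangle|\le C2^{j/2}\|\hat g-g_\theta\|_1.
\]
So each vector differs from $\theta_j=(\theta_{j,k})_k$ in an expected proportion at most $C_12^{js}\M_n(w)$ of its coordinates.

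Take the largest integer $j$ with $C_12^{js}\M_n(w)\le0.01$. Then $\M_n(w)^{-1/s}\le C2^j$, and \eqref{shared} is immediate if $j<j_*$. Otherwise let $h_2$ be the binary entropy function. Subadditivity of entropy and concavity of $h_2$ give
\[
\mathsf H(\theta_j\mid\hat\theta)+\mathsf H(\hat\theta\mid\hat\theta')\le|\Lambda_j|\big(h_2(0.01)+h_2(0.02)\big)\le0.16\,|\Lambda_j|.
\]

Call $k\in\Lambda_j$ \emph{free} if the supporting interval of $\psi_{j,k}$ contains no $X_i$ listed in $\HH_n$. The set of free indices is a function of $\HH_n$, with expected size at least $|\Lambda_j|-Cn\varepsilon$. Since $\int\psi=0$, flipping signs at free indices leaves $G_\theta(X_i)$ unchanged at every listed point. It therefore leaves $\HH_n$ unchanged. Such flips also preserve the prior. Hence, given $\HH_n$, the free signs are independent and fair, and
\[
\mathsf H(\theta_j\mid\HH_n)\ge(|\Lambda_j|-Cn\varepsilon)\log2.
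\]
By data processing,
\begin{align*}
\mathsf I(D_n;D_n'\mid\HH_n)&\ge\mathsf H(\hat\theta\mid\HH_n)-\mathsf H(\hat\theta\mid\hat\theta',\HH_n)\\
&\ge\mathsf H(\theta_j\mid\HH_n)-\mathsf H(\theta_j\mid\hat\theta)-\mathsf H(\hat\theta\mid\hat\theta')\ \ge\ \tfrac12|\Lambda_j|-Cn\varepsilon.
\end{align*}
This proves \eqref{shared}. Divide it by $n=2^r$, sum over $1\le r\le N$, and apply \eqref{budget}.
\end{proof}

\subsection{The series test}\label{sec:proof}
\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Put $\bar\nu=\min(\nu,1)$ and $x_r=1/b_{2^r}$. By Cauchy condensation, \eqref{test} is equivalent to each of
\begin{equation}\label{cond}
\sum_{r\ge1}r^{\bar\nu-1}x_r<\infty,\qquad\sum_{i\ge0}2^{i\bar\nu}x_{2^i}<\infty.
\end{equation}

\emph{Sufficiency.} Let $q_j=1/b_{\lceil1/\ell_j\rceil}$. This sequence is non-increasing and $q_j\le x_{\lfloor j/(s+1)\rfloor}$. So it satisfies (A.1) if $\nu\ge1$, and (A.2) if $\nu<1$. By Lemma~\ref{lem:w}, the corresponding weight belongs to $\mathcal W_\nu$ and has the stated bounds. When $\ell_j\ge1/n$ we have $q_j\ge1/b_n$. Since $(\ell_j)$ is geometric, Theorem~\ref{upper} gives
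\[
\M_n(w)^p\le Cn^{-sp}+C\sum_j\ell_j^{sp}e^{-cn\ell_j/b_n}\le C(b_n/n)^{sp}.
\]

\emph{Necessity.} Suppose that $w\in\mathcal W_\nu$ and $\M_n(w)=O((b_n/n)^s)$. Then $x_r=O(t_r(w))$. If $\nu=0$, Theorem~\ref{lower1} gives the second condition in \eqref{cond}. If $\nu\ge1$, Theorem~\ref{lower2} with $N\to\infty$ gives the first.

Let $0<\nu<1$. By monotonicity, $2^ix_{2^i}\le\sum_{r=1}^{2^i}x_r$. Moreover, $\sum_{i\ge0}2^{i(\nu-1)}\min(2^i,y)\le C_\nu y^\nu$ for all $y\ge0$. Theorem~\ref{lower2} therefore yields
\[
\sum_i2^{i\nu}x_{2^i}\le C\sum_i2^{i(\nu-1)}\Big(1+\int\min\{2^i,\log_+(1/w)\}\Big)\le C\Big(1+\int|\log w|^\nu\Big)<\infty.\qedhere
\]
\end{proof}

\subsection{An illustrative application}
We return to Example~\ref{ex2}. The table lists the rates $(b_n/n)^s$ that a single source can achieve according to Theorem~\ref{main}, with $b_n$ given for large $n$.
\begin{center}
\begin{tabular}{lll}
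\hline
Admissible weights & $b_n$ & Attainable if and only if\\
\hline
$|w-1|\le\eta$, or $\int|\log w|<\infty$ & $\log n\,(\log\log n)^\zeta$ & $\zeta>1$\\
$\int|\log w|^\nu<\infty$, $0<\nu<1$ & $(\log n)^\nu(\log\log n)^\zeta$ & $\zeta>1$\\
all weights & $(\log\log n)^\zeta$ & $\zeta>1$\\
\hline
\end{tabular}
\end{center}
A source designed for a given sample size does better.

\begin{corollary}\label{cor}
For each $\eta\in(0,1)$ there are $c,C>0$ such that, for all $n\ge1$,
\[
c\,n^{-s}\le\inf_w\M_n(w)\le\inf_{w:\,|w-1|\le\eta}\M_n(w)\le Cn^{-s}.
\]
However, $n^s\M_n(w)\to\infty$ for every fixed weight $w$.
\end{corollary}

\begin{proof}
Theorem~\ref{lower1} gives $t_r(w)\le C$ and $t_r(w)\to0$. Since $\M_n$ is non-increasing in $n$, the first inequality and the last assertion follow.

If the upper bound failed, there would be integers $n_i$ with $\M_{n_i}(w)\ge(4^i/n_i)^s$ for all weights satisfying $|w-1|\le\eta$. Put $u_i=2^i/n_i$ and
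\[
q_j=\sum_{i\ge1}2^{-i}(u_i/\ell_j)^{1/2}\1_{\{\ell_j\ge u_i\}}.
\]
Then (A.1) holds, and $n_iq_j\ell_j\ge(\ell_j/u_i)^{1/2}$ whenever $\ell_j\ge u_i$. Theorem~\ref{upper} provides a weight with $|w-1|\le\eta$ and $\M_{n_i}(w)\le C(2^i/n_i)^s$ for all $i$. This is a contradiction for large $i$.
\end{proof}

\begin{remark}
Under the Lipschitz assumption of \cite{NCF}, the standard argument shows that no acceleration occurs. Indeed, $v$ is then Lipschitz and bounded away from zero on some interval. Use \eqref{cube} with $h\asymp n^{-1/(2s+1)}$, and with $\mathcal I$ the dyadic intervals of length $h$ inside that interval. Neighbouring densities $v(G_\theta)g_\theta$ differ by $O(h^s)$ on one interval of length $h$, so their squared Hellinger distance is $O(1/n)$. Assouad's lemma gives $\M_n(w)\ge c_w\,n^{-s/(2s+1)}$.
\end{remark}

\begin{remark}
The weights of Section~\ref{sec:weights} are designed ones and are not of the type met in Example~\ref{ex1}. They depend on $s$ and on the desired rate, but not on $L$ or $p$. The estimator uses $s$ and $L$. We do not address adaptation, other Besov indices, or numerical performance.
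\end{remark}

\end{document}
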